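# STRONG CONVERGENCE OF GENERAL PICARD–MANN ITERATIONS: A COMPLETE COMPARISON OF SCHEDULES IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare general Picard–Mann iterations with variable Mann parameters and Picard depths, when the anchor weights are summable or zero. A schedule of parameters of infinite total length determines a class of nonexpansive mappings with fixed points on closed convex subsets of real Hilbert spaces: those for which all the resulting sequences converge strongly to fixed points. It also determines an explicit variance function $V$. We prove that one such class is contained in another only when the two are equal, and that they are equal exactly when the functions $1+V$ are comparable. For Mann parameters bounded away from zero and one, Picard steps therefore leave the class unchanged if and only if their mean depth is bounded. Otherwise they destroy strong convergence for one mapping and create it for another. We also obtain a nonexpansive mapping whose Picard iterates converge in norm from every point although its Krasnosel'skiĭ iterates do not. Multi-step methods of bounded depth with uniform progress and descent have the same class as Krasnosel'skiĭ's method. In general Banach spaces, every set of constant schedules with Mann parameters in $(0,1)$ is the set of strongly convergent ones for some nonexpansive mapping.

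2020 *Mathematics Subject Classification.* 47H09, 47H10, 47J25.

*Key words and phrases.* nonexpansive mapping; strong convergence; general Picard–Mann iteration; Picard depth; equivalence of iterations.

## 1. Introduction

Let $C$ be a closed convex subset of a real Hilbert space and let $T:C\to C$ be nonexpansive with a fixed point. The Krasnosel'skiĭ–Mann iteration converges weakly under the usual divergence condition [17], but Genel and Lindenstrauss [6] showed that it need not converge strongly. Further counterexamples concern proximal steps [7], alternating projections [9] and Cesàro means [2].

Shukla, Pant and Sinkala [20] introduced the general Picard–Mann (GPM) method, in which each Mann average is followed by several Picard steps. Shukla [19] added an anchor:

$$y_n=\alpha_nu+(1-\alpha_n)x_n,\qquad z_n=(1-\beta_n)y_n+\beta_nTy_n,\qquad x_{n+1}=T^kz_n .$$

With Mann parameters bounded away from zero and one, positive anchor weights that vanish and are not summable give strong convergence for every $T$. For summable weights, [19] proves weak convergence, and strong convergence under additional hypotheses such as compactness. None of these hypotheses involves $k$. This leaves a basic question about the method. Without the help of the anchor, do the Picard steps, or the Mann parameters, change the mappings for which convergence is strong?

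Two kinds of comparison theorem are available. Rhoades and Şoltuz [18] proved the equivalence of Mann, Ishikawa and multi-step iterations for classes such as strongly pseudocontractive mappings. Passty [15] and Güler [7] compared proximal steps with the associated semigroup. In the same line, Mann iterations with square-summable, nonsummable parameters are equivalent to that semigroup; see Peypouquet and Sorin [16]. These are sufficient conditions, and the last one excludes constant parameters and all Picard steps.

We give a necessary and sufficient condition, with no regularity assumption on the parameters or depths. There are three results.

First, in Hilbert spaces a single function decides the comparison (Theorem 4.4). Two schedules with comparable variance functions converge strongly for exactly the same mappings. For any other two, each succeeds on a mapping for which the other fails. In particular, strong convergence of all Picard orbits does not imply strong convergence of the averaged iteration.

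Second, the Hilbert structure matters. In general Banach spaces there is no implication at all among constant schedules (Theorem 7.1).

Third, in Hilbert spaces the familiar multi-step methods with uniformly interior parameters, and the semigroup, have the same class as Krasnosel'skiĭ's method (Proposition 8.2).

Sections 2 and 3 contain the tools and the background. Section 4 states the classification, and Sections 5 and 6 prove it. Section 7 treats Banach spaces. Sections 8–10 give the relations with other methods, examples and concluding remarks.

## 2. Preliminaries

Except in Section 7, $C$ is a nonempty closed convex subset of a real Hilbert space, $T:C\to C$ is nonexpansive, and $F=\operatorname{Fix}(T)\ne\varnothing$. Put $A=I-T$. Nonexpansiveness is equivalent to

$$2\langle Ax-Ay,x-y\rangle\ge\|Ax-Ay\|^2\qquad(x,y\in C).\tag{2.1}$$

### 2.1. Preliminary lemmas.

**Lemma 2.1** (Approximation). *If for every $\varepsilon>0$ there is $q\in F$ with $\limsup_n\|x_n-q\|\le\varepsilon$, then $(x_n)$ converges strongly to a point of $F$.*

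*Proof.* The sequence is Cauchy and $F$ is closed. □

**Lemma 2.2** (Scalar convergence; cf. [22]). *Let $0<c\le1$, $\lambda_n\in[0,1]$, $\sum_n\lambda_n=\infty$ and $e_n\to0$. If $0\le b_{n+1}\le(1-c\lambda_n)b_n+\lambda_ne_n$, then $b_n\to0$.*

**Lemma 2.3** (Hardy's lemma). *Let $U,U'$ be continuous and nondecreasing on $[s,\infty)$, and suppose that*

$$U(t)-U(s)\le c+K\big(U'(t)-U'(s)\big)\qquad(t\ge s).$$

*Then every nonincreasing $\phi\ge0$ satisfies $\int_s^\infty\phi\,dU\le c\,\phi(s)+K\int_s^\infty\phi\,dU'$.*

*Proof.* For $0<r<\phi(s)$, the set $\{\phi>r\}$ is an interval starting at $s$. Apply the hypothesis to it and integrate in $r$. □

**Lemma 2.4** (Bernoulli sums). *Let $\lambda_n\in[0,1]$ with $\sum_n\lambda_n=\infty$. For $n\ge m$, let $S_n=B_m+\dots+B_{n-1}$, where the $B_l$ are independent Bernoulli variables with means $\lambda_l$. Then, for every integer $s\ge0$,*

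$$\sum_{n\ge m}\lambda_n\mathbb P(S_n=s)=1,\qquad \mathbb P(S_n=s)\le(\operatorname{Var}S_n)^{-1/2}.$$

*Proof.* Almost surely $S_n\to\infty$, so the walk leaves $s$ exactly once. It does so at step $n$ with probability $\lambda_n\mathbb P(S_n=s)$. For the inequality, use Fourier inversion and the bound $|\mathbb Ee^{i\theta S_n}|\le\exp(-2\theta^2\operatorname{Var}S_n/\pi^2)$ for $|\theta|\le\pi$. □

## 3. Background iterative methods

### 3.1. The Krasnosel'skiĭ–Mann method.

A *relaxation sequence* is a sequence $\lambda=(\lambda_j)$ in $(0,1]$ with divergent sum. A *$\lambda$-orbit* is a sequence satisfying

$$w_{j+1}=w_j-\lambda_jAw_j,\tag{3.1}$$

started at any index and at any point of $C$. Krasnosel'skiĭ's method is $\lambda_j\equiv1/2$, and Picard's is $\lambda_j\equiv1$.

Each step is a nonexpansive map. For $p\in F$ we have the standard estimates

$$\|Aw_{j+1}\|\le\|Aw_j\|,\qquad \|w_{j+1}-p\|^2\le\|w_j-p\|^2-\lambda_j(1-\lambda_j)\|Aw_j\|^2.\tag{3.2}$$

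### 3.2. The anchored GPM method.

Theorem 7.1 of [19] treats a fixed depth $k$, Mann parameters in a compact subinterval of $(0,1)$, and $\sum_n\alpha_n<\infty$. It gives strong convergence when $T(C)$ is relatively compact, when $\liminf_n\operatorname{dist}(x_n,F)=0$, or when $T$ satisfies condition (I). We keep the summable anchor, drop these hypotheses, and allow the depth to vary.

## 4. Schedules and their variance functions

A *schedule* is a sequence $\sigma=(\beta_n,k_n)$ with $\beta_n\in[0,1]$, $k_n\in\mathbb N_0$ and $\sum_n(\beta_n+k_n)=\infty$.

**Algorithm 4.1** (Anchored GPM method with variable depth). Choose $x_0,u\in C$ and $\alpha_n\in[0,1]$, and set

$$y_n=\alpha_nu+(1-\alpha_n)x_n,\qquad z_n=(1-\beta_n)y_n+\beta_nTy_n,\qquad x_{n+1}=T^{k_n}z_n.\tag{4.1}$$

**Definition 4.2.** The class $\mathcal S(\sigma)$ consists of the mappings $T$ as in Section 2, in any real Hilbert space, for which (4.1) converges strongly to a fixed point for all $x_0,u\in C$ and all summable $(\alpha_n)$.

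To $\sigma$ we attach the relaxation sequence

$$\lambda=(\beta_0,\underbrace{1,\dots,1}_{k_0},\beta_1,\underbrace{1,\dots,1}_{k_1},\dots),$$

with zero terms deleted.

**Lemma 4.3.** *A mapping belongs to $\mathcal S(\sigma)$ if and only if every $\lambda$-orbit converges strongly to a fixed point.*

*Proof.* Taking $\alpha_m=1$ and all other weights zero restarts (4.1) at the point $u$ and the index $m$. The unanchored sequences obtained in this way are subsequences of $\lambda$-orbits, and every $\lambda$-orbit contains one. By (3.2), an orbit converges to $p\in F$ as soon as a subsequence does. This proves necessity.

Conversely, (4.1) is bounded, since $\|x_{n+1}-p\|\le\max\{\|x_n-p\|,\|u-p\|\}$. From index $m$ on, it stays within $\sup_n\|u-x_n\|\sum_{n\ge m}\alpha_n$ of the unanchored sequence started at $x_m$. Apply Lemma 2.1. □

For a constant schedule, membership in $\mathcal S(\sigma)$ thus means that the unanchored iteration converges strongly to a fixed point from every starting point.

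Put $t_j=\sum_{i<j}\lambda_i$. The *variance function* $V=V_\sigma$ is the continuous function on $[0,\infty)$ with $V(0)=0$ and slope $1-\lambda_j$ on $[t_j,t_{j+1}]$. It is nondecreasing and $1$-Lipschitz, and

$$V\Big(\sum_{i<n}(\beta_i+k_i)\Big)=\sum_{i<n}\beta_i(1-\beta_i).\tag{4.2}$$

So $V(t_j)$ is the variance of a Bernoulli sum with mean $t_j$. Such sums also govern the residual estimates of Cominetti, Soto and Vaisman [5]. For positive functions, $f\asymp g$ means that $f/g$ and $g/f$ are bounded.

**Theorem 4.4** (Classification of schedules). *For any two schedules $\sigma,\sigma'$, the following are equivalent:*

(i) $\mathcal S(\sigma)\subseteq\mathcal S(\sigma')$;

(ii) $\mathcal S(\sigma)=\mathcal S(\sigma')$;

(iii) $1+V_\sigma\asymp1+V_{\sigma'}$ *on* $[0,\infty)$.

Theorem 5.2 proves (iii)⇒(ii), Theorem 6.2 proves (i)⇒(iii), and (ii)⇒(i) is trivial.

## 5. Schedules with comparable variance functions

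Given a $\lambda$-orbit, let $w(t)$ be the piecewise affine curve with $w(t_j)=w_j$. Put $a(t)=\|Aw_j\|$ on $[t_j,t_{j+1})$. By (3.2), $a$ is nonincreasing and

$$\int_{t_j}^\infty a^2\,dV\le\|w_j-p\|^2\qquad(p\in F).\tag{5.1}$$

Primed symbols refer to a second relaxation sequence and one of its orbits.

**Lemma 5.1** (Two-orbit inequality). *Suppose both orbits start at index $0$. If $t$ is one of the numbers $t_j$ or $t_i'$, then*

$$\|w(t)-w'(t)\|^2\le\|w_0-w_0'\|^2+2\int_0^t a\,a'\,d(V+V').\tag{5.2}$$

*Proof.* Consider a nondegenerate interval $J=[t_j,t_{j+1}]\cap[t_i',t_{i+1}']$. For $s\in J$ put $\theta=s-t_j$ and $\theta'=s-t_i'$, and write $v=Aw_j$, $v'=Aw_i'$. Then

$$w(s)-w'(s)=w_j-w_i'-\theta v+\theta'v'.$$

By (2.1),

$$\begin{aligned}\frac d{ds}\|w(s)-w'(s)\|^2&\le-\|v-v'\|^2+2\langle v-v',\theta v-\theta'v'\rangle\\&=(2\theta-1)\|v\|^2+(2\theta'-1)\|v'\|^2+2(1-\theta-\theta')\langle v,v'\rangle.\end{aligned}$$

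The integral of $2\theta-1$ over any initial part of $[t_j,t_{j+1}]$ is nonpositive, and the same holds for $2\theta'-1$. Hence the first two terms have nonpositive integrals over $[0,t]$.

The mean value of $\theta+\theta'$ on $J$ is

$$\min\{t_{j+1},t_{i+1}'\}-\min\{t_j,t_i'\},$$

which lies between $\min\{\lambda_j,\lambda_i'\}$ and $1$. The integral of the third term over $J$ is therefore at most

$$2\|v\|\|v'\|\,\big((1-\lambda_j)+(1-\lambda_i')\big)|J|=2\int_Jaa'\,d(V+V').$$

Sum over the intervals $J\subseteq[0,t]$. □

Only the product $aa'$ occurs in (5.2). It will be enough for one orbit to have a small integral in (5.1) and for the other to have a bounded one. The passage from such an estimate to convergence is the almost-orbit argument of [13, 15].

**Theorem 5.2.** *If $1+V_\sigma\asymp1+V_{\sigma'}$, then $\mathcal S(\sigma)=\mathcal S(\sigma')$.*

*Proof.* Let $T\in\mathcal S(\sigma')$ and let $w$ be a $\lambda$-orbit. Deleting finitely many terms of $\lambda$ changes $V$ by a bounded function, so we may assume that $w$ starts at index $0$.

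Put $V_h'(t)=V'(t+h)$. There is $K\ge1$ such that

$$1+V_h'\le K(1+V),\qquad 1+V\le K(1+V_h')\qquad(0\le h\le1).\tag{5.3}$$

Fix $p\in F$ and put $R=\|w_0-p\|$. Since $a\le2R$ and $a$ is nonincreasing, (5.1) gives

$$(1+V(t))\,a(t)^2\le5R^2.\tag{5.4}$$

Lemma 2.3 and (5.3) show that $\int_0^\infty a^2\,dV_1'<\infty$. Consequently

$$\varepsilon_j:=\int_{t_j}^\infty a^2\,dV+\int_{t_j-1}^\infty a^2\,dV_1'\longrightarrow0.$$

Given $j$ with $t_j\ge1$, choose $i$ with $h:=t_i'-t_j\in[0,1]$. Start a $\lambda'$-orbit $w'$ at index $i$ and at the point $w_j$. Translate its time variable so that it starts at time $t_j$; its variance function becomes $V_h'$. Since $a$ is nonincreasing,

$$\int_{t_j}^\infty a^2\,d(V+V_h')\le\varepsilon_j.$$

For the second orbit, $a'(t_j)=a(t_j)$, and (5.1) gives $\int_{t_j}^\infty a'^2\,dV_h'\le R^2$. By Lemma 2.3, (5.3) and (5.4),

$$\int_{t_j}^\infty a'^2\,dV\le K\big(1+V_h'(t_j)\big)a(t_j)^2+KR^2\le6K^2R^2.$$

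Apply Lemma 5.1 to the two tails, followed by the Cauchy–Schwarz inequality:

$$\sup_{l\ge j}\|w_l-w'(t_l)\|^2\le2\sqrt7\,KR\sqrt{\varepsilon_j}.$$

The curve $w'$ converges strongly to a fixed point. By Lemma 2.1, so does $w$. Thus $T\in\mathcal S(\sigma)$, and the reverse inclusion follows by symmetry. □

## 6. Schedules with incomparable variance functions

Suppose that Theorem 4.4(iii) fails. Label the two schedules $\sigma^+$ and $\sigma^-$ so that

$$\frac{1+V^+(N)}{1+V^-(N)}\longrightarrow\infty$$

as $N\to\infty$ through an infinite set $\mathcal N$ of integers. Integers suffice because variance functions are Lipschitz. For large $N\in\mathcal N$ put

$$L=\big((1+V^+(N))(1+V^-(N))\big)^{1/4},\qquad\rho=1-\frac1L,\qquad\kappa=\sqrt{1-\rho^2}.$$

Along $\mathcal N$,

$$L\to\infty,\qquad V^-(N)=o(L^2),\qquad L^2=o(V^+(N)),\qquad \kappa^2L\uparrow2.\tag{6.1}$$

We first build a finite-dimensional map on which the two schedules have different limits. We then chain such maps on widely separated time scales, a device familiar from the counterexamples in [9, 11].

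### 6.1. A single stage.

Let $G$ be a $2\times2$ matrix of norm at most one. For a vector, $|\cdot|$ denotes the coordinatewise absolute value. Let $P_1,P_2$ be the coordinate projections of $\mathbb R^2$. On $\mathbb R_+^2\times\mathbb R_+^N\times\mathbb R_+^2$ define, with $g=|G\xi|$,

$$\Theta(\xi,\zeta,\omega)=\Big(\rho\xi,\ (\kappa g_2,\zeta_1,\dots,\zeta_{N-1}),\ \big(\sqrt{\omega_1^2+\kappa^2g_1^2},\ \sqrt{\omega_2^2+\zeta_N^2}\big)\Big).$$

The register $\xi$ leaks slowly through $G$. The first output is collected at once in $\omega_1$. The second passes through a delay line of length $N$ before it is collected in $\omega_2$.

The map $\Theta$ is a linear contraction followed by replacing disjoint groups of coordinates by their Euclidean lengths. It is therefore nonexpansive. Put

$$\Phi^-(\xi)=|G\xi|,\qquad\Phi^+(\xi)=P_1|G\xi|.$$

**Lemma 6.1** (Separation of limits). *Fix indices $m^\pm$ and $\varepsilon>0$. For all sufficiently large $N\in\mathcal N$, every such $G$ and every $\xi\in\mathbb R_+^2$ with $\|\xi\|\le1$, the $\lambda^\pm$-orbit of $\Theta$ started at index $m^\pm$ at $(\xi,0,0)$ converges to a point $(0,0,\omega^\pm)$ with*

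$$\|\omega^\pm-\Phi^\pm(\xi)\|\le\varepsilon.$$

*Proof.* Fix a sign and omit it from the notation. Let $S_n$ be as in Lemma 2.4, and put

$$f_i(s)=\kappa\rho^{\,s-i}\mathbf 1_{\{s\ge i\}},\qquad I_i=\sum_{n\ge m}\lambda_n\big(\mathbb Ef_i(S_n)\big)^2.$$

By Jensen's inequality and Lemma 2.4, $I_i\le\sum_sf_i(s)^2=1$.

*Step 1: the limit.* Keep $g=|G\xi|$ for the initial value $\xi$. Since $f_i(s+1)=f_{i-1}(s)$, induction shows that at index $n$ the first register equals $(\mathbb E\rho^{S_n})\xi$ and $\zeta_i=g_2\,\mathbb Ef_i(S_n)$. These quantities tend to zero.

Each coordinate $b$ of $\omega$ obeys

$$b_{n+1}=b_n+\lambda_nd_n,\qquad d_n=\sqrt{b_n^2+e_n^2}-b_n\in[0,e_n].$$

Here $e_n=g_1\mathbb Ef_0(S_n)$ for $\omega_1$ and $e_n=g_2\mathbb Ef_N(S_n)$ for $\omega_2$, so $e_n\le\kappa$. The sequence $(b_n)$ increases to a limit $b_\infty\le1$, and

$$b_{n+1}^2=b_n^2+\lambda_ne_n^2-\lambda_n(1-\lambda_n)d_n^2,\qquad\sum_n\lambda_nd_n^2\le\kappa b_\infty\le\kappa.$$

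The limit therefore satisfies

$$|\omega_1^2-g_1^2I_0|\le\kappa,\qquad|\omega_2^2-g_2^2I_N|\le\kappa.$$

As $\kappa\to0$, it remains to show that $I_0^\pm\to1$, $I_N^-\to1$ and $I_N^+\to0$.

*Step 2: transmission.* Let $i=0$ with either sign, or let $i=N$ with the minus sign. For fixed $r>0$, let $n(r)$ be the index $n$ with $t_n\le t_m+i+Lr<t_{n+1}$. Then

$$|\mathbb ES_{n(r)}-i-Lr|\le1,\qquad\operatorname{Var}S_{n(r)}\le V(i)+t_m+Lr=o(L^2).$$

Thus $(S_{n(r)}-i)/L\to r$ in probability. It follows that $\sqrt L\,f_i(S_{n(r)})\to\sqrt2e^{-r}$ in probability, and these variables are bounded by $\sqrt2$. Since

$$I_i\ge\int_0^\infty\big(\mathbb E\sqrt L\,f_i(S_{n(r)})\big)^2\,dr,$$

Fatou's lemma gives $\liminf I_i\ge\int_0^\infty2e^{-2r}dr=1$.

*Step 3: dissipation.* Take the plus sign and write $v=V^+(N)$. We may assume $v\ge4t_m$. By Lemma 2.4,

$$I_N\le\Big(\sum_sf_N(s)\Big)\sup_n\mathbb Ef_N(S_n)\le2\sup_n\mathbb E\big[\rho^{S_n-N}\mathbf 1_{\{S_n\ge N\}}\big].$$

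If $\operatorname{Var}S_n\ge v/4$, Lemma 2.4 bounds the last expectation by $2L/\sqrt v$.

Otherwise $V(t_n)<v/4+t_m\le v/2$. Since $V$ is nondecreasing and $1$-Lipschitz, $\mathbb ES_n\le t_n\le N-v/2$. Chebyshev's inequality then bounds the expectation by $1/v$.

Both bounds tend to zero by (6.1). □

### 6.2. The separating mappings.

**Theorem 6.2** (Incomparability). *Suppose $1+V_\sigma\not\asymp1+V_{\sigma'}$. There is a positively homogeneous nonexpansive self-mapping $T$ of the positive cone of $\ell^2$, with $\operatorname{Fix}(T)=\{0\}$, such that $T\in\mathcal S(\sigma)$, while an unanchored $\sigma'$-sequence started at index $0$ converges to $0$ weakly but not strongly.*

*Proof.* **Step 1: the mapping.** Let $G_1,G_2,\dots$ be matrices of norm at most one, to be specified in Step 4. Let $N_j\in\mathcal N$, with associated numbers $L_j,\rho_j,\kappa_j$. Write the points of $C=\ell_+^2$ as

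$$(\xi^1,\zeta^1,\xi^2,\zeta^2,\dots),\qquad\xi^j\in\mathbb R_+^2,\quad\zeta^j\in\mathbb R_+^{N_j}.$$

With $g^j=|G_j\xi^j|$, define $T$ by

$$\begin{aligned}\zeta^j&\mapsto\big(\kappa_jg_2^j,\zeta_1^j,\dots,\zeta_{N_j-1}^j\big),\\ \xi^j&\mapsto\Big(\sqrt{(\rho_j\xi_1^j)^2+(\kappa_{j-1}g_1^{j-1})^2},\ \sqrt{(\rho_j\xi_2^j)^2+(\zeta_{N_{j-1}}^{j-1})^2}\Big),\end{aligned}$$

where terms with index $j-1=0$ are zero. Like $\Theta$, this map is nonexpansive and positively homogeneous. In particular, norms do not increase along orbits.

Along any orbit, each coordinate satisfies the inequality of Lemma 2.2, with $e_n$ bounded by a finite sum of earlier coordinates. By induction, every coordinate tends to zero. Hence all orbits converge weakly to $0$, and $\operatorname{Fix}(T)=\{0\}$.

Let $C_j$ consist of the points whose coordinates after $\xi^{j+1}$ vanish. Define $T_j:C_j\to C_j$ by the same formulas, with $\rho_{j+1}$ replaced by $1$ and $\kappa_{j+1}$ by $0$. This map depends only on $N_1,\dots,N_j$ and the matrices. Along its orbits, all coordinates except those of $\xi^{j+1}$ tend to zero.

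For $x\in C_j$,

$$\|Tx-T_jx\|\le\sqrt{(1-\rho_{j+1})^2+\kappa_{j+1}^2}\,\|x\|=\sqrt{2/L_{j+1}}\,\|x\|.$$

Thus the orbits of $T$ and $T_j$ from a common point of the unit ball of $C_j$ differ at index $n$ by at most

$$t_n\sqrt{2/L_{j+1}}.\tag{6.10}$$

**Step 2: choice of the scales.** Let $D=\{\xi\in\mathbb R_+^2:\|\xi\|\le1\}$. Let $\iota_j\xi$ be the point whose only nonzero block is $\xi^j=\xi$. Write $\Phi_j^\pm$ for the maps $\Phi^\pm$ associated with $G_j$. Put $\eta_j=2^{-j-4}$ and $n_0^\pm=0$.

Suppose $N_1,\dots,N_{j-1}$ and $n_{j-1}^\pm$ have been chosen. Take $N_j$ so large that Lemma 6.1 holds with $m^\pm=n_{j-1}^\pm$ and $\varepsilon=\eta_j$, and that

$$t^\pm_{n_{j-1}^\pm}\sqrt{2/L_j}\le\eta_{j-1}.$$

Then choose $n_j^\pm>n_{j-1}^\pm$ so large that the $\lambda^\pm$-orbits of $T_j$ have the following properties at index $n_j^\pm$.

(a) The orbit started at index $n_{j-1}^\pm$ at $\iota_j\xi$, with $\xi\in D$, is within $2\eta_j$ of $\iota_{j+1}\Phi_j^\pm(\xi)$.

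(b) Every orbit started at an index at most $j$ in the unit ball of $C_j$ is within $\eta_j$ of $\iota_{j+1}D$.

For a single starting point, (a) holds for large $n_j^\pm$ by Lemma 6.1, because $T_j$ acts as $\Theta$ when the earlier blocks vanish. Likewise, (b) holds by Step 1. The choice can be made uniformly, since the sets of starting points are compact and orbits depend nonexpansively on their starting points.

By (6.10) and the choice of $N_{j+1}$, properties (a) and (b) hold for $T$ itself, with errors $3\eta_j$ and $2\eta_j$.

**Step 3: reduction to the plane.** Let $w$ be a $\lambda^\pm$-orbit of $T$, and let $\xi\in D$. Repeated use of (a) and nonexpansiveness gives, for $l>j\ge0$,

$$\big\|w_{n_l^\pm}-\iota_{l+1}\Phi_l^\pm\cdots\Phi_{j+1}^\pm(\xi)\big\|\le\big\|w_{n_j^\pm}-\iota_{j+1}\xi\big\|+3\eta_j.\tag{6.11}$$

Call a sign *absorbing* if, for every $j$, the composition $\Phi_l^\pm\cdots\Phi_{j+1}^\pm$ is zero for large $l$.

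For an absorbing sign, every orbit tends to zero in norm. Indeed, by density, nonexpansiveness and homogeneity, it suffices to consider a finitely supported starting point of norm at most one. For all large $j$, property (b) and (6.11) then give $\lim_n\|w_n\|\le5\eta_j$.

Call a sign *persistent* if some unit vector $e\in D$ satisfies $\|\Phi_l^\pm\cdots\Phi_1^\pm(e)\|\ge3/4$ for all $l$. By (6.11), the orbit started at $\iota_1e$ at index $0$ then has norm at least $3/4-3/16>1/2$ throughout.

**Step 4: choice of the matrices.** If $\sigma=\sigma^+$, take $G_j=P_2$ for all $j$. Then $\Phi_j^+=0$, while $\Phi_j^-$ fixes $(0,1)$. The plus sign is absorbing and the minus sign is persistent.

If $\sigma=\sigma^-$, arrange the matrices in consecutive groups. Group $b=1,2,\dots$ consists of $P_1$, followed by $M_b=2^{b+3}$ counterclockwise rotations through the angle $\pi/(2M_b)$.

Under the maps $\Phi_j^-$, a complete group sends the quadrant to the second axis, and the next $P_1$ annihilates it. Under the maps $\Phi_j^+$, the vector $(1,0)$ is projected back to the first axis after every rotation. Its length stays above

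$$\prod_{b\ge1}\cos^{M_b}\frac{\pi}{2M_b}\ge1-\sum_{b\ge1}\frac{\pi^2}{8M_b}>\frac34.$$

Now the minus sign is absorbing and the plus sign is persistent. Lemma 4.3 completes the proof in both cases. □

**Remark 6.3.** In the second case, the more dissipative schedule is the one that fails, because frequent dissipation prevents a slow rotation from taking place. This is the mechanism of the quantum Zeno effect [12].

## 7. Constant schedules in Banach spaces

For $\sigma=(\beta,k)$ in $\Lambda=(0,1)\times\mathbb N_0$, put $W_\sigma=T^k((1-\beta)I+\beta T)$. All these schedules have $1+V\asymp1+t$, so in Hilbert spaces they are equivalent. In Banach spaces they are completely independent.

**Theorem 7.1** (Independence). *For every $\Gamma\subseteq\Lambda$ there are a real Banach space, a bounded closed convex subset $C$, and a nonexpansive $T:C\to C$ with $\operatorname{Fix}(T)=\{0\}$, such that for $\sigma\in\Lambda$,*

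$$W_\sigma^nx\to0\ \text{ in norm for every }x\in C\quad\Longleftrightarrow\quad\sigma\in\Gamma.$$

The use of optimal transport to construct nonexpansive mappings goes back to Bravo and Cominetti [3].

*Proof.* We first construct a mapping for which one prescribed $\sigma=(\beta,k)$ fails and all the others succeed.

**Step 1: a Markov chain.** On $\Sigma=\mathbb Z\times\{0,\dots,k\}$, call $n$ the *level* of $(n,i)$. Define a transition kernel $Q$ as follows.

- If $i\ge1$, the state $(n,i)$ moves to $(n,i-1)$.
- If $k\ge1$, the state $(n,0)$ moves to $(n-1,k-1)$ with probability $1-\beta$, and to $(n-1,k)$ with probability $\beta$.
- If $k=0$, the state $(n,0)$ moves to $(n-l,0)$ with probability $\beta(1-\beta)^{l-1}$, for $l\ge1$.

The Mann points of an unanchored sequence satisfy $z_{n+1}=(1-\beta)T^kz_n+\beta T^{k+1}z_n$. Put $p_{(n,i)}=T^iz_n$ for $n\ge0$, and let $\Sigma_-$ be the set of states of negative level. Then

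$$p_s=\sum_{r\notin\Sigma_-}Q(s,r)\,Tp_r+Q(s,\Sigma_-)\,z_0\qquad(s\notin\Sigma_-).\tag{7.1}$$

**Step 2: the mapping.** Let $M=\{f\in c_0(\Sigma):0\le f\le1\}$. Let $C$ be the set of Borel probability measures on $M$, with the Kantorovich distance. This metric space is complete. By Kantorovich–Rubinstein duality, $\nu\mapsto\nu-\delta_0$ embeds it affinely and isometrically in the dual of the space of Lipschitz functions vanishing at $0$; see [21]. We identify $C$ with its image, so that $\|\nu\|=\int\|f\|_\infty\,d\nu(f)\le1$.

Define

$$\Psi(\nu)(s)=\sup\mathbb E\,Y(X),$$

where the supremum is over all couplings of $Y\sim\nu$ and $X\sim Q(s,\cdot)$. Gluing couplings gives

$$\|\Psi(\nu)-\Psi(\nu')\|_\infty\le\|\nu-\nu'\|.$$

If $\nu$ is carried by finitely many finitely supported functions, then $\Psi(\nu)\in c_0(\Sigma)$, because $Q(s,E)\to0$ as $s\to\infty$ for each finite $E$. By density, $\Psi(C)\subseteq M$. Hence $T\nu=\delta_{\Psi(\nu)}$ is a nonexpansive self-mapping of $C$ that fixes $0$.

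**Step 3: the schedule $\sigma$ fails.** Take $z_0=\sum_rQ((0,0),r)\,\delta_{\mathbf 1_{\{r\}}}$. Put $f_r=\mathbf 1_{\{r\}}$ for $r\in\Sigma_-$, and $f_r=\Psi(p_r)$ otherwise. By (7.1), together with the memoryless property of the geometric law when $k=0$,

$$p_s=\sum_rQ(s,r)\,\delta_{f_r}.$$

The coupling $Y=f_X$ shows, by induction in lexicographic order, that $f_s(s)=1$ for every $s$. Thus $\|p_s\|=1$, and the $W_\sigma$-orbit $(T^kz_n)$ does not tend to zero.

**Step 4: a coupling for another schedule.** Let $\sigma'=(\beta',k')\ne\sigma$, with state space $\Sigma'$ and kernel $Q'$. Now let $z_n$ and $p_{s'}$ refer to an arbitrary $\sigma'$-sequence, and put $\ell=\lim_n\|z_n\|$. Set $f_{s'}=\Psi(p_{s'})$ at nonnegative levels, and $f_{s'}\equiv1$ at negative levels.

By (7.1) for $\sigma'$, if $s'$ has nonnegative level then

$$f_{s'}(s)\le\max\mathbb E\,f_{X'}(X),$$

where the maximum is over couplings of $X'\sim Q'(s',\cdot)$ and $X\sim Q(s,\cdot)$. Choosing a maximizer for every pair of states gives a Markov coupling $(X_t',X_t)$ of the two chains.

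Fix $\varepsilon>0$. Choose $n_0$ with $\|z_{n_0}\|\le\ell+\varepsilon$, and $n_1>n_0$ with $(1-\beta')^{n_1-n_0}\le\varepsilon$. Start the coupling at $(s',s)$, where $s'$ has level $n>n_1$. Let $\tau$ be the first time at which $X'$ has level at most $n_1$. Then $\tau\le(k'+1)n$, and

$$f_{s'}(s)\le\mathbb E\,f_{X_\tau'}(X_\tau).$$

Except with probability at most $\varepsilon$, the level of $X_\tau'$ lies in $[n_0,n_1]$. The finitely many functions $f_r$ at these levels are bounded by $\ell+\varepsilon$, and they are at most $\varepsilon$ outside a finite subset of $\Sigma$.

Put $h(n,i)=(k+\beta)n+i$, define $h'$ in the same way, and let $Z_t=h(X_t)-h'(X_t')$. We obtain a number $B$, independent of $s$ and $s'$, such that

$$f_{s'}(s)\le2\varepsilon+(\ell+\varepsilon)\,\mathbb P(|Z_\tau|\le B).\tag{7.2}$$

**Step 5: the two chains separate.** Below, $c_1,c_2,\dots$ are positive constants depending only on $\sigma$ and $\sigma'$, and $n$ is large.

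Given the past, $\Delta_t=h(X_{t+1})-h(X_t)+1$ has mean zero. It vanishes if $X_t$ has positive second coordinate. Otherwise we call the step *random*. At a random step, $\Delta_t$ takes the two values $-\beta$ and $1-\beta$ if $k\ge1$, and the values $1-\beta l$, $l\ge1$, if $k=0$. The same description applies to $\Delta_t'$.

Thus $Z$ is a martingale with increments $\Delta_t-\Delta_t'$, whose fourth moments are bounded. Optional stopping gives $\mathbb E\tau=h'(s')-\mathbb Eh'(X_\tau')\ge c_1n$.

Only finitely many conditional laws occur. Whenever those of $\Delta_t$ and $\Delta_t'$ differ, the conditional second moment of $\Delta_t-\Delta_t'$ is therefore at least $c_2$. We count the times $t<\tau$ at which this happens.

If $\beta\ne\beta'$ or $kk'=0$, the laws differ at every random step of $X'$. There are at least $\tau/(k'+1)-1$ such steps.

Otherwise $\beta=\beta'$, and $k,k'$ are distinct and positive. Let $R,R'$ count the random steps of the two chains before $\tau$. The laws differ at least $|R-R'|$ times. Optional stopping gives

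$$(k+\beta)\,\mathbb ER=\mathbb E\tau+O(1),\qquad(k'+\beta)\,\mathbb ER'=\mathbb E\tau+O(1).$$

In both cases the expected count is at least a constant multiple of $n$. Together with Burkholder's inequality [8], this yields

$$\mathbb EZ_\tau^2\ge Z_0^2+c_3n,\qquad\mathbb EZ_\tau^4\le c_4(Z_0^4+n^2).$$

By the Paley–Zygmund inequality, $\mathbb P(Z_\tau^2\ge c_3n/2)\ge c_5$. For large $n$, (7.2) now gives

$$\|f_{s'}\|_\infty\le2\varepsilon+(1-c_5)(\ell+\varepsilon).$$

By (7.1), the same bound holds for $\ell$. Letting $\varepsilon\to0$ gives $\ell=0$. Thus every $\sigma'$-sequence tends to zero, which also shows that $\operatorname{Fix}(T)=\{0\}$.

**Step 6: an arbitrary set $\Gamma$.** Take the $c_0$-sum of the spaces constructed for all $\sigma\notin\Gamma$. Let $C$ consist of the elements whose components lie in the corresponding convex sets, and let $T$ act componentwise. Each $\sigma\notin\Gamma$ fails in its own component. Each $\sigma\in\Gamma$ succeeds at finitely supported points, and hence at all points by nonexpansiveness. □

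## 8. Relations with existing iterative methods

We return to Hilbert spaces. Let $\mathcal K$ denote the class of Krasnosel'skiĭ's method, for which $V(t)=t/2$.

**Corollary 8.1.**

(i) *If $k_n=0$ for all $n$, then $\mathcal S(\sigma)=\mathcal K$ if and only if*

$$\sum_{i<n}\beta_i=O\Big(1+\sum_{i<n}\beta_i(1-\beta_i)\Big).$$

*This holds, in particular, when $\limsup_n\beta_n<1$.*

(ii) *If $0<\inf_n\beta_n\le\sup_n\beta_n<1$, then $\mathcal S(\sigma)=\mathcal K$ if and only if*

$$\sup_{n\ge1}\frac1n\sum_{i<n}k_i<\infty.$$

*In either setting, when the condition fails, neither class contains the other.*

*Proof.* By Theorem 4.4, equality holds exactly when $t=O(1+V(t))$. In (i), consecutive times $t_j$ differ by at most one, so it suffices to test these times.

In (ii), put $\tau_n=\sum_{i<n}(\beta_i+k_i)$. By (4.2), $V(\tau_n)\asymp n$. Since $V$ is nondecreasing, the condition is equivalent to $\tau_n=O(n)$. □

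Many other methods are built from $I$ by finitely many applications of $T$ and convex combinations. Call such an expression $W$ a *formula*. Its *depth* $d(W)$ is the largest number of nested applications of $T$. Define its *mean* by $m(I)=0$, by $m(TW)=m(W)+1$, and affinely on convex combinations. Then $m(W)\le d(W)$.

We also use the equation $\dot w=-Aw$. It generates a nonexpansive semigroup on $C$, and $\|Aw(t)\|$ is nonincreasing along each solution [4].

**Proposition 8.2** (Multi-step methods). *Let $W_n$ be formulas with $d(W_n)\le d$ and $m(W_n)\ge c>0$. Suppose that, for some $p\in F$,*

$$\|W_ny-p\|^2\le\|y-p\|^2-c\|Ay\|^2\qquad(y\in C,\ n\ge0).\tag{8.1}$$

*The following are equivalent:*

(i) *every sequence $y_{n+1}=W_ny_n$, started at any index and any point, converges strongly to a fixed point;*

(ii) *every solution of $\dot w=-Aw$ in $C$ converges strongly to a fixed point;*

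(iii) $T\in\mathcal K$.

*Proof.* Induction on formulas gives $\|Wy-y\|\le m(W)\|Ay\|$ and, for $y,w\in C$,

$$\|Wy-w\|^2\le\|y-w\|^2-2m(W)\langle Aw,y-w\rangle+2m(W)d(W)\|Aw\|\|Ay\|.\tag{8.2}$$

Convex combinations preserve (8.2). To pass from $W$ to $TW$, put $z=Wy$. Nonexpansiveness gives

$$\|Tz-w\|^2\le\|z-w\|^2-2\langle Aw,Tz-w\rangle,$$

and it remains to use $\|Tz-y\|\le d(TW)\|Ay\|$.

Let $s_n=\sum_{i<n}m(W_i)$, and let $w$ solve the differential equation. Put $a_n=\|Aw(s_n)\|$, $b_n=\|Ay_n\|$ and

$$\psi(t)=\|y_{n+1}-w(t)\|^2-\|y_n-w(t)\|^2.$$

For $t\in[s_n,s_{n+1}]$ we have $\psi(s_{n+1})\le\psi(t)+2d^2a_nb_n$. By (8.2),

$$\psi(t)\le-m(W_n)\frac d{dt}\|y_n-w(t)\|^2+2d^2a_nb_n.$$

Averaging over this interval gives

$$\|y_{n+1}-w(s_{n+1})\|^2\le\|y_n-w(s_n)\|^2+4d^2a_nb_n.\tag{8.3}$$

From (8.1), and from the inequality $\frac d{dt}\|w-p\|^2\le-\|Aw\|^2$, we obtain

$$\sum_{n\ge l}b_n^2\le\frac{\|y_l-p\|^2}c,\qquad\sum_{n\ge l}a_n^2\le\Big(4+\frac1c\Big)\|w(s_l)-p\|^2.$$

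Fix a trajectory of either kind, and start one of the other kind from it at a large index $l$. One of these two sums tends to zero as $l\to\infty$, and the other stays bounded. By (8.3), the Cauchy–Schwarz inequality and Lemma 2.1, (i) and (ii) are equivalent.

Taking $W_n=(I+T)/2$ shows that (ii) and (iii) are equivalent. □

The Ishikawa [10], Noor [14] and S-iterations [1] satisfy these hypotheses when their parameters lie in a compact subinterval of $(0,1)$. In each of them, the innermost Mann average supplies the descent term in (8.1).

## 9. Illustrative examples

**Example 9.1** (Averaging can destroy strong convergence). Picard's method has $V=0$. Theorem 6.2 therefore gives a nonexpansive $T:\ell_+^2\to\ell_+^2$ such that $\|T^nx\|\to0$ for every $x$, while the iterates of $(I+T)/2$ from some point converge only weakly. Intersecting the cone with the unit ball gives an example on a bounded set.

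By Section 8, every constant-parameter GPM, Ishikawa, Noor or S-iteration with parameters in $(0,1)$ also fails to converge strongly from some point. So does the semigroup generated by $T-I$.

**Example 9.2** (A continuum of incomparable depths). Let $\beta_n=1/2$ and $k_n=\lfloor n^a\rfloor$, with $a\ge0$. By (4.2),

$$1+V(t)\asymp(1+t)^{1/(1+a)}.$$

Different exponents $a$ give incomparable classes. For $a>0$, the pure Mann iteration with $\beta_n=1-(n+2)^{-a/(1+a)}$ has a variance function of the same order. It therefore has exactly the same class.

**Example 9.3** (Unbounded depth need not matter). Let $\beta_n=1/2$. Put $k_n=n$ when $n$ is a power of two, and $k_n=0$ otherwise. The depths are unbounded, but their means are at most $2$. Hence the class is $\mathcal K$.

## 10. Comparison and concluding remarks

### 10.1. Comparison of the iterative methods.

For weak convergence in Hilbert spaces, the condition $V(t)\to\infty$ is sufficient for every mapping [17]. Strong convergence depends on the whole order of growth of $V$, and a faster order is neither better nor worse than a slower one.

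For the summably anchored method of [19], the class of strongly convergent mappings is always $\mathcal K$, whatever the fixed depth and the uniformly interior Mann parameters. Picard steps change that class exactly when their mean depth is unbounded.

### 10.2. Discussion.

The classes $\mathcal S(\sigma)$ concern all starting points and, for nonconstant schedules, all starting indices. We do not claim that two equivalent methods started at the same point have the same limit or the same rate.

Lemma 5.1 uses the inner product, and Theorem 7.1 shows that some geometric assumption is necessary. The spaces in that theorem are built from Kantorovich norms. We do not decide whether Theorem 5.2 holds in $L^p$ for $1<p<\infty$, $p\ne2$, or in all uniformly convex spaces.

### 10.3. Conclusion.

In Hilbert spaces, the order of $1+V$ is a complete invariant for the class of mappings on which a summably anchored GPM schedule converges strongly. No schedule strictly dominates another. In general Banach spaces, even constant schedules are mutually independent.

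## References

[1] R. P. Agarwal, D. O'Regan, D. R. Sahu, Iterative construction of fixed points of nearly asymptotically nonexpansive mappings, J. Nonlinear Convex Anal. 8 (2007), 61–79.

[2] H. H. Bauschke, T. T. Tung, Cesàro means of firmly nonexpansive iterates need not converge strongly, arXiv:2605.25491 (2026).

[3] M. Bravo, R. Cominetti, Sharp convergence rates for averaged nonexpansive maps, Israel J. Math. 227 (2018), 163–188.

[4] H. Brezis, Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert, North-Holland, Amsterdam, 1973.

[5] R. Cominetti, J. A. Soto, J. Vaisman, On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis, Israel J. Math. 199 (2014), 757–772.

[6] A. Genel, J. Lindenstrauss, An example concerning fixed points, Israel J. Math. 22 (1975), 81–86.

[7] O. Güler, On the convergence of the proximal point algorithm for convex minimization, SIAM J. Control Optim. 29 (1991), 403–419.

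[8] P. Hall, C. C. Heyde, Martingale Limit Theory and Its Application, Academic Press, New York, 1980.

[9] H. S. Hundal, An alternating projection that does not converge in norm, Nonlinear Anal. 57 (2004), 35–61.

[10] S. Ishikawa, Fixed points by a new iteration method, Proc. Amer. Math. Soc. 44 (1974), 147–150.

[11] E. Kopecká, V. Müller, A product of three projections, Studia Math. 223 (2014), 175–186.

[12] B. Misra, E. C. G. Sudarshan, The Zeno's paradox in quantum theory, J. Math. Phys. 18 (1977), 756–763.

[13] I. Miyadera, K. Kobayasi, On the asymptotic behaviour of almost-orbits of nonlinear contraction semigroups in Banach spaces, Nonlinear Anal. 6 (1982), 349–365.

[14] M. A. Noor, New approximation schemes for general variational inequalities, J. Math. Anal. Appl. 251 (2000), 217–229.

[15] G. B. Passty, Preservation of the asymptotic behavior of a nonlinear contraction semigroup by backward differencing, Houston J. Math. 7 (1981), 103–110.

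[16] J. Peypouquet, S. Sorin, Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time, J. Convex Anal. 17 (2010), 1113–1163.

[17] S. Reich, Weak convergence theorems for nonexpansive mappings in Banach spaces, J. Math. Anal. Appl. 67 (1979), 274–276.

[18] B. E. Rhoades, Ş. M. Şoltuz, The equivalence between Mann–Ishikawa iterations and multistep iteration, Nonlinear Anal. 58 (2004), 219–228.

[19] R. Shukla, Strong convergence of anchored general Picard–Mann and Halpern iterations for nonexpansive mappings, Eur. J. Math. Appl. 6 (2026), 15.

[20] R. Shukla, R. Pant, W. Sinkala, A general Picard–Mann iterative method for approximating fixed points of nonexpansive mappings with applications, Symmetry 14 (2022), 1741.

[21] C. Villani, Optimal Transport: Old and New, Springer, Berlin, 2009.

[22] H.-K. Xu, Iterative algorithms for nonlinear operators, J. Lond. Math. Soc. 66 (2002), 240–256.
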